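\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\def\A{{\mathcal{A}}}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\U{{\mathcal{U}}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\newcommand{\cco}{\overline{\mathrm{co}}\,}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\hyp}[1]{\ensuremath{(\mathrm{H}_{#1})}}
\newcommand{\hypS}{\ensuremath{(\mathrm{H}_4^\circ)}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Optimality Conditions for Nonconvex Variational Problems with Integral Constraints: Nonatomicity, Saturation, and Copies of $\ell^1$}
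\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the measure spaces and the separable Banach spaces $E$ for which the maximum principle characterizes the solutions of nonconvex variational problems with integral constraints. Sagara proved this characterization for saturated measure spaces under an interior point condition. For Bochner integrals in $E$, we show that it holds if and only if the measure is nonatomic. For Gelfand integrals in $E^*$, it holds if and only if either the measure space is saturated, or it is nonatomic and $E$ contains no copy of $\ell^1$. In exactly the same cases Lagrange multipliers exist under a weaker, relative interior condition on the convexified constraint. For integrably bounded equality constraints in $E$, this condition cannot be weakened.
\end{abstract}

\section{Introduction}
The division of a resource among a continuum of agents is the prototype of the variational problem
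\begin{equation}
\label{P}
\begin{aligned}
& \inf_{u}\int_T\varphi(t,u(t))d\mu \\
& \text{s.t. $\int_T\Phi(t,u(t))d\mu\in C$ and $u(t)\in U(t)$ a.e.\ $t\in T$,}
\end{aligned}
\tag{$\mathrm{P}$}
\end{equation}
in which $C$ is convex but no convexity is required of $\varphi$, $\Phi$, or $U$. With finitely many constraints and a nonatomic measure, the Lyapunov convexity theorem leads to a multiplier for which an optimal control maximizes the Hamiltonian pointwise. This goes back to Aumann and Perles \cite{ap65}; see also \cite{ar74,fbjm14,it74}.

Lyapunov's theorem extends to an infinite-dimensional separable Banach space $E$ precisely when the measure space is saturated \cite{ks13,po08,sy08}, a requirement that excludes Lebesgue measure. Assuming saturation and an interior point condition, Sagara \cite[Theorems 3.2 and 3.6]{sa20} characterized the solutions of \eqref{P} by the maximum principle, both for Bochner integrals in $E$ and for Gelfand integrals in $E^*$. He also showed that saturation is necessary for a general existence theorem (see also \cite{sa17}). No such converse is given there for the maximum principle.

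Some results without saturation are known. In optimal control, spike variations and Ekeland's principle give a maximum principle of Fritz John type for bounded systems on an interval, under a finite codimensionality condition; see \cite{fa99,ly95} and the abstract version in \cite{llzz21}. These arguments depend on the norm approximation of convex combinations of Bochner integrals, as in Uhl's theorem \cite{uh69}, and that approximation can fail for Gelfand integrals. Strong duality on nonatomic spaces has also been obtained for risk constraints in \cite{kp22}.

This paper identifies the exact range of validity of Sagara's two optimality theorems and weakens their constraint qualification. The Bochner theorem holds if and only if $\mu$ is nonatomic (Theorem \ref{thmB}). The Gelfand theorem, for weakly$^*$ measurable integrands, holds if and only if
\begin{center}
\textit{$\mu$ is saturated, or $\mu$ is nonatomic and $E$ contains no copy of $\ell^1$}
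\end{center}
(Theorem \ref{thmG}, the main result). Thus saturation is needed for constraints in $L^\infty[0,1]$ or in the space of measures on $[0,1]$, and it is not needed in the dual of any separable space without $\ell^1$, even if that dual is nonseparable.

In all the positive cases Lagrange multipliers exist under a relative interior condition on the convexified constraint, with no bounds on the integrands and no restriction on the codimension (Theorem \ref{thmV}). For integrably bounded equality constraints in $E$, this condition is necessary for the maximum principle to hold for all costs (Theorem \ref{thmCQ}). Under the weaker qualification the multipliers of the Gelfand problem lie in $E^{**}$. We show that the pointwise maximum principle then holds without further hypotheses if and only if $\mu$ is nonatomic and $E$ contains no copy of $\ell^1$ (Theorem \ref{thmP}).

\section{Preliminaries}
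\subsection{Bochner and Gelfand Integrals}
Throughout, $(T,\Sigma,\mu)$ is a complete finite measure space, normalized by $\mu(T)=1$, and $E\ne\{0\}$ is a separable real Banach space. We write $E\supset\ell^1$ if $E$ has a subspace isomorphic to $\ell^1$. The closed unit ball of a normed space $F$ is $B_F$, and $\ri$ denotes the interior relative to the closed affine hull. Topological terms refer to the norm unless stated otherwise.

We treat two settings together:
\begin{center}
\begin{tabular}{llll}
\textit{Bochner setting}: & $Y=E$, & $Z=E^*$, & $\tau=$ the norm topology of $Y$;\\
\textit{Gelfand setting}: & $Y=E^*$, & $Z=E$, & $\tau=$ the weak$^*$ topology of $Y$.
\end{tabular}
\end{center}
In both, $Z\subset Y^*$, and $\langle p,y\rangle$ is the value of $p\in Y^*$ at $y\in Y$. A $Y$-valued function $f$ is \textit{measurable} if $\langle z,f\rangle$ is measurable for all $z\in Z$. A countable subset of $B_Z$ norms $Y$, so $\|f\|$ is then measurable too.

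A measurable $f:T\to Y$ is \textit{integrable} if $\|f\|\in L^1(\mu)$ in the Bochner setting, and if $\langle z,f\rangle\in L^1(\mu)$ for all $z\in Z$ in the Gelfand setting. Its integral over $A\in\Sigma$ is the element of $Y$ with $\langle z,\int_Afd\mu\rangle=\int_A\langle z,f\rangle d\mu$ for $z\in Z$. Put
$$
\tn{f}=\int_T\|f\|d\mu\quad\text{(Bochner)},\qquad
\tn{f}=\sup_{z\in B_Z}\int_T|\langle z,f\rangle|d\mu\quad\text{(Gelfand)}.
$$
The second quantity is finite by the closed graph theorem, and $\|\int fd\mu\|\le\tn f$ in both settings; see \cite[Chapter II]{du77}.

Call $p\in Y^*$ \textit{regular} if it is the pointwise limit on $Y$ of a sequence in $Z$. We use two theorems on separable spaces $E\not\supset\ell^1$: every bounded sequence in $E$ has a weakly Cauchy subsequence (Rosenthal \cite{ro74}), and every element of $E^{**}$ is the weak$^*$ limit of a sequence in $E$ (Odell and Rosenthal \cite{or75}). The next lemma is essentially known from the study of the compact range property and the weak Radon--Nikod\'ym property; see \cite{ha76,mu79}.

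\begin{lem}
\label{reg}
Let $f:T\to Y$ be integrable.
\begin{enumerate}[\rm(i)]
\item If $p$ is regular, then $\langle p,f\rangle\in L^1(\mu)$ and $\int\langle p,f\rangle d\mu=\langle p,\int fd\mu\rangle$.
\item In the Bochner setting, and in the Gelfand setting if $E\not\supset\ell^1$, every $p\in Y^*$ is regular and $\{\langle z,f\rangle\mid z\in B_Z\}$ is totally bounded in $L^1(\mu)$.
\end{enumerate}
\end{lem}

\begin{proof}
In the Bochner setting $Z=Y^*$, and total boundedness follows by approximating $f$ by simple functions. In the Gelfand setting, let $\{z_n\}$ be weakly Cauchy in $E$. The functions $\langle z_n,f\rangle$ are bounded in $L^1(\mu)$ and converge pointwise, and their integrals $\langle z_n,\int_Afd\mu\rangle$ converge for every $A\in\Sigma$. By the Vitali--Hahn--Saks theorem they are uniformly integrable, so they converge in $L^1(\mu)$. This proves (i) and, with the two theorems quoted above, also (ii).
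\end{proof}

Let $X$ be a metrizable Suslin space, for instance a Polish space. The \textit{projection and selection theorems} state that the projection $A$ onto $T$ of a set $\Omega\in\Sigma\otimes\mathrm{Borel}(X)$ belongs to $\Sigma$, and that $\Omega$ contains the graph of a measurable function $A\to X$; see \cite[Theorems III.22 and III.23]{cv77}.

\subsection{Exact and Approximate Lyapunov Theorems}
The measure $\mu$ is \textit{saturated} if there is no $S\in\Sigma$ of positive measure for which $L^1(\mu|_S)$ is separable. Saturation implies nonatomicity, and both properties pass to measurable subsets.

\begin{prop}
\label{lyp}
\begin{enumerate}[\rm(i)]
\item Let $F$ be a separable Banach space. If $\mu$ is saturated, or if $\mu$ is nonatomic and $\dim F<\infty$, then every $\mu$-continuous vector measure $\Sigma\to F$ has convex range.
\item If $\mu$ is saturated and $\Gamma:T\twoheadrightarrow E^*$ is integrably bounded, weakly$^*$ compact-valued, and has its graph in $\Sigma\otimes\mathrm{Borel}(E^*,w^*)$, then the Gelfand integrals of the measurable selectors of $\Gamma$ form a weakly$^*$ compact convex set.
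\end{enumerate}
\end{prop}

Part (i) is Lyapunov's theorem and its extension in \cite{ks13}. Part (ii) is due to \cite{po08,sy08}. The following hypothesis on $\mu$ and $E$ will turn out to be necessary as well as sufficient.

\begin{description}
\item[$\mathbf{(H_0)}$] $\mu$ is nonatomic. In the Gelfand setting, moreover, $\mu$ is saturated or $E\not\supset\ell^1$.
\end{description}

\begin{lem}
\label{split}
Assume \hyp0. Let finitely many integrable $f_j:T\to Y$ and $g_k\in L^1(\mu)$ be given, let $\theta_0,\dots,\theta_m\ge0$ have sum $1$, and let $\varepsilon>0$. There is a measurable partition $A_0,\dots,A_m$ of $T$ such that, for all $i,j,k$,
\begin{gather*}
\int_{A_i}g_kd\mu=\theta_i\int_Tg_kd\mu,\\
\Big\|\int_{A_i}f_jd\mu-\theta_i\int_Tf_jd\mu\Big\|\le\varepsilon,\qquad
\tn{1_{A_i}f_j}\le\theta_i\tn{f_j}+\varepsilon.
\end{gather*}
\end{lem}

\begin{proof}
In the Bochner setting, include the functions $\|f_j\|$ among the $g_k$. Let $\mathcal F$ consist of all $\langle z,f_j\rangle$ and $|\langle z,f_j\rangle|$ with $z\in B_Z$. It suffices to obtain the equalities for the $g_k$ together with $|\int(1_{A_i}-\theta_i)hd\mu|\le\varepsilon$ for all $h\in\mathcal F$. For a vector measure $\nu$ as in Proposition \ref{lyp}(i), successive applications of that proposition give a partition with $\nu(A_i)=\theta_i\nu(T)$.

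In the cases covered by Lemma \ref{reg}(ii), $\mathcal F$ has a finite $\varepsilon$-net. Take for $\nu$ the finite-dimensional measure whose densities are the $g_k$ and the members of the net. In the remaining case $\mu$ is saturated, and $\mathcal F$ is separable because $Z=E$ is. Let $\{h_n\}$ list the $g_k$ and a dense subset of $\mathcal F$, and take the $\ell^1$-valued measure $\nu(A)=(2^{-n}(1+\|h_n\|_1)^{-1}\int_Ah_nd\mu)_n$.
\end{proof}

\section{Nonconvex Variational Problems with Integral Constraints}
\subsection{Constraint Qualification and the Value Function}
A \textit{primitive} is a quartet $(\varphi,\Phi,U,C)$, over some metrizable Suslin space $X$, in which $C\subset Y$ is nonempty and convex and the following hypotheses hold.

\begin{description}
\item[$\mathbf{(H_1)}$] $\varphi:T\times X\to\R$ is $\Sigma\otimes\mathrm{Borel}(X)$-measurable;
\item[$\mathbf{(H_2)}$] $\Phi:T\times X\to Y$, and $\langle z,\Phi\rangle$ is $\Sigma\otimes\mathrm{Borel}(X)$-measurable for all $z\in Z$;
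\item[$\mathbf{(H_3)}$] $U:T\twoheadrightarrow X$ has nonempty values and $\gph U\in\Sigma\otimes\mathrm{Borel}(X)$.
\end{description}

A \textit{control} is a measurable $v:T\to X$ with $v(t)\in U(t)$ a.e., and controls that agree a.e.\ are identified. Write $\varphi_v(t)=\varphi(t,v(t))$ and $\Phi_v(t)=\Phi(t,v(t))$. Let $\A$ be the set of controls for which both functions are integrable, and put
\begin{gather*}
J(v)=\int_T\varphi_vd\mu,\qquad I(v)=\int_T\Phi_vd\mu,\\
R=I(\A),\qquad G=\{(J(v),I(v))\mid v\in\A\}.
\end{gather*}
For $y\in Y$ let $\U_y=\{v\in\A\mid I(v)\in C+y\}$ and $V(y)=\inf_{v\in\U_y}J(v)$, where $\inf\emptyset=+\infty$. A \textit{solution} to \eqref{P} is a control $u\in\U_0$ with $J(u)=V(0)$. If $V(0)$ is finite, then $p\in Y^*$ belongs to the subdifferential $\partial V(0)$ exactly when
\begin{equation}
\label{dual}
J(v)\ge V(0)+\langle p,I(v)-c\rangle\quad\text{for all $v\in\A$ and $c\in C$}.
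\end{equation}

The \textit{Hamiltonian} is $H(t,p)=\sup_{a\in U(t)}\{\langle p,\Phi(t,a)\rangle-\varphi(t,a)\}$. Let $u\in\U_0$, and let $p\in Y^*$ satisfy $-p\in N_C(I(u))$, that is, $\langle p,c-I(u)\rangle\ge0$ for all $c\in C$. We call such a $p$ a \textit{Lagrange multiplier} for $u$ if
\begin{equation}
\label{lm}
\langle p,I(v)\rangle-J(v)\le\langle p,I(u)\rangle-J(u)\quad\text{for all $v\in\A$},\tag{$\mathrm{LM}$}
\end{equation}
and an \textit{adjoint variable} for $u$ if the maximum principle holds:
\begin{equation}
\label{mp}
H(t,p)=\langle p,\Phi_u(t)\rangle-\varphi_u(t)\quad\text{a.e.\ $t\in T$}.\tag{$\mathrm{MP}$}
\end{equation}
The next lemma adapts \cite[Theorems 3.1 and 3.5]{sa20}.

\begin{lem}
\label{adj}
Let $u\in\U_0$ and $p\in Y^*$.
\begin{enumerate}[\rm(i)]
\item $p$ is a Lagrange multiplier for $u$ if and only if $u$ is a solution and $p\in\partial V(0)$.
\item If $p$ is regular, then
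\begin{equation}
\label{swap}
\sup_{v\in\A}\{\langle p,I(v)\rangle-J(v)\}=\int_TH(t,p)d\mu,
\end{equation}
and $p$ is a Lagrange multiplier for $u$ if and only if it is an adjoint variable for $u$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) A Lagrange multiplier satisfies $J(v)\ge J(u)+\langle p,I(v)-c\rangle$ for $v\in\A$ and $c\in C$. Taking $v\in\U_0$ and $c=I(v)$ gives $J(u)=V(0)$, and hence \eqref{dual}. For the converse, put first $v=u$ and then $c=I(u)$ in \eqref{dual}.

(ii) The function $h=\langle p,\Phi\rangle-\varphi$ is jointly measurable, so $H(\cdot,p)$ is measurable by the projection theorem. It dominates the integrable function $h(\cdot,u(\cdot))$. Lemma \ref{reg}(i) gives the inequality $\le$ in \eqref{swap}. By the selection theorem there are controls $w_n$ with
$$
h(t,w_n(t))\ge\max\big\{h(t,u(t)),\,\min\{H(t,p)-1/n,\,n\}\big\}\quad\text{a.e.}
$$
The control equal to $w_n$ where $|\varphi_{w_n}|+\|\Phi_{w_n}\|\le k$, and to $u$ elsewhere, lies in $\A$. Letting $k\to\infty$ and then $n\to\infty$, Fatou's lemma gives the reverse inequality. The last assertion follows from \eqref{swap}.
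\end{proof}

We equip $\A$ with a variant of Ekeland's metric \cite{ek74},
$$
d(v,w)=\mu\{v\ne w\}+\|\varphi_v-\varphi_w\|_1+\tn{\Phi_v-\Phi_w},
$$
for which $J$ and $I$ are $1$-Lipschitz. Let $F$ be the closed linear span of $R-C$. Our constraint qualification is the following.

\begin{description}
\item[$\mathbf{(H_4)}$] There are $\delta>0$, a $d$-bounded set $\A_0\subset\A$, and a bounded closed convex set $C_0\subset C$ such that $\delta B_F\subset\overline{\co I(\A_0)-C_0}$.
\end{description}

By the selection theorem, the qualification used in \cite[Theorems 3.2 and 3.6]{sa20} can be written as follows.

\begin{description}
\item[$\mathbf{(H_4^\circ)}$] The interior of $G$ in $\R\times(Y,\tau)$ meets $\R\times C$, or there is a control $v$ with $\Phi_v$ integrable and $\int\Phi_vd\mu$ in the $\tau$-interior of $C$.
\end{description}

We say that $\Phi$ is \textit{integrably bounded} if $\sup_{a\in U(t)}\|\Phi(t,a)\|\le m(t)$ a.e.\ for some $m\in L^1(\mu)$, and likewise for $\varphi$. Condition (a) below is that of Attouch and Brezis \cite{ab86}, imposed on the convexified constraint.

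\begin{prop}
\label{cq}
If $\A\ne\emptyset$, each of the following conditions implies \hyp4.
\begin{enumerate}[\rm(a)]
\item $C$ is closed and $\bigcup_{\lambda>0}\lambda(\co R-C)$ is a closed linear subspace.
\item $C$ is closed, $\varphi$ and $\Phi$ are integrably bounded, and $0\in\ri\cco(R-C)$.
\item $R\cap\inter C\ne\emptyset$ or $C\cap\inter(\co R)\ne\emptyset$.
\item \hypS\ holds.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The subspace is $F$. Let $\A_n$ be the $d$-ball of radius $n$ about a fixed element of $\A$. The convex sets $K_n=\co I(\A_n)-(C\cap nB_Y)$ increase to $\co R-C$, which contains $0$. Hence $F=\bigcup_nn(\overline{K_n}\cap-\overline{K_n})$. By Baire's theorem one of these closed symmetric convex sets has interior in $F$, and therefore contains a ball about $0$.

(b) Here $\A$ and $R$ are bounded. Take $\A_0=\A$ and $C_0=C\cap nB_Y$ with $n$ large.

(c) In the first case take a singleton for $\A_0$ and a closed ball for $C_0$. In the second, apply (a) with $C$ replaced by a point of $C\cap\inter(\co R)$. In both cases $F=Y$.

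(d) The first alternative gives $C\cap\inter R\ne\emptyset$. For the second, fix $u\in\A$ and let $v_k=v$ where $|\varphi_v|\le k$ and $v_k=u$ elsewhere. Then $v_k\in\A$, and $I(v_k)\to\int\Phi_vd\mu$ in $\tau$ by dominated convergence. Thus $R\cap\inter C\ne\emptyset$, and (c) applies.
\end{proof}

\begin{lem}
\label{mix}
The space $(\A,d)$ is complete. If \hyp0 holds, then for all $v_0,\dots,v_m\in\A$, all $\theta_0,\dots,\theta_m\ge0$ with sum $1$, and all $\varepsilon>0$, there is $w\in\A$ with
\begin{gather*}
J(w)=\sum_i\theta_iJ(v_i),\qquad\Big\|I(w)-\sum_i\theta_iI(v_i)\Big\|\le\varepsilon,\\
d(w,v_0)\le\sum_i\theta_id(v_i,v_0)+\varepsilon.
\end{gather*}
\end{lem}

\begin{proof}
Suppose that $\sum_nd(v_n,v_{n+1})<\infty$. By the Borel--Cantelli lemma, $v_n(t)$ is eventually constant for a.e.\ $t$, and the limit is a control $v$. Apply Fatou's lemma to each term of $d$, treating each $z\in B_Z$ separately in the Gelfand setting. This gives $v\in\A$ and $d(v,v_n)\le\liminf_kd(v_k,v_n)\to0$, which proves completeness.

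For the second assertion, apply Lemma \ref{split} with tolerance $\varepsilon/(m+1)$ to the vector functions $\Phi_{v_i}-\Phi_{v_0}$ and the scalar functions $\varphi_{v_i}$, $|\varphi_{v_i}-\varphi_{v_0}|$, and $1_{\{v_i\ne v_0\}}$. Then set $w=v_i$ on $A_i$.
\end{proof}

Lemma \ref{mix} realizes convex combinations only approximately, which does not suffice when $C$ has no interior. We remove the error by an iteration of Lyusternik--Graves type. The resulting estimate is modeled on Robinson's for convex multifunctions \cite{ro76}; for open mapping theorems on metric spaces of controls, see \cite{fr90}. Define the convexified value function by
$$
\widehat V(y)=\inf\{r\mid(r,y')\in\co G\text{ for some }y'\in C+y\}.
$$

\begin{thm}
\label{thmV}
Assume \hyp0--\hyp4, and put $\beta(v)=1+\sup_{w\in\A_0}d(v,w)$.
\begin{enumerate}[\rm(i)]
\item For every $y\in\frac\delta2B_F$, the set $\U_y$ is nonempty and
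$$
\dist(v,\U_y)\le\frac{30}{\delta}\,\beta(v)\dist(I(v),C+y)\quad\text{for all $v\in\A$}.
$$
\item $V=\widehat V$ on $\frac\delta2B_F$.
\item If $V(0)>-\infty$, then $\partial V(0)\ne\emptyset$. In particular, $u\in\U_0$ is a solution if and only if it has a Lagrange multiplier in $Y^*$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\rho=\delta/2$, $v_0=v$, and $c_0\in C$. We construct $v_n\in\A$ and $c_n\in C$, writing
$$
e_n=I(v_n)-c_n-y\in F,\qquad\theta_n=\frac{\|e_n\|}{\rho+\|e_n\|}.
$$
If $e_n=0$, let $(v_{n+1},c_{n+1})=(v_n,c_n)$. Otherwise $y-\rho e_n/\|e_n\|\in\delta B_F$. By \hyp4 there are $b_n\in C_0$ and a convex combination $\sum_i\lambda_iI(w_i)$ with $w_i\in\A_0$ such that
$$
\sum_i\lambda_iI(w_i)-b_n-y=-\rho\frac{e_n}{\|e_n\|}+\eta_n,\qquad\|\eta_n\|\le\frac\rho4.
$$
Apply Lemma \ref{mix} to $v_n$ with weight $1-\theta_n$ and the $w_i$ with weights $\theta_n\lambda_i$, taking $\varepsilon=\theta_n\min\{1,\rho/4\}$. Call the resulting control $v_{n+1}$, and let $c_{n+1}=(1-\theta_n)c_n+\theta_nb_n$. Since $(1-\theta_n)e_n=\theta_n\rho e_n/\|e_n\|$, we obtain
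$$
\|e_{n+1}\|\le\theta_n\|\eta_n\|+\varepsilon\le\frac{\rho\theta_n}{2},\qquad d(v_{n+1},v_n)\le\theta_n\beta(v_n).
$$
Thus $\theta_{n+1}\le\theta_n/2$, so that $e_n\to0$ and $\sum_n\theta_n\le2\theta_0\le2$. Also $\beta(v_{n+1})\le(1+\theta_n)\beta(v_n)$, whence $\beta(v_n)\le\exp(2)\beta(v)$. Therefore
$$
\sum_nd(v_{n+1},v_n)\le2\exp(2)\,\theta_0\,\beta(v)\le\frac{30}\delta\,\beta(v)\|e_0\|.
$$
By completeness $v_n\to w\in\A$, and so $c_n\to I(w)-y$. All $c_n$ lie in $\co(\{c_0\}\cup C_0)$, a subset of $C$ that is closed because $C_0$ is bounded, closed, and convex. Hence $w\in\U_y$. Taking the infimum over $c_0\in C$ proves (i).

(ii) Clearly $\widehat V\le V$. Let $y\in\rho B_F$ and $(r,y')\in\co G$ with $y'\in C+y$. Lemma \ref{mix} gives controls $w_\varepsilon$ with $J(w_\varepsilon)=r$ and $\dist(I(w_\varepsilon),C+y)\le\varepsilon$, such that $\beta(w_\varepsilon)$ stays bounded as $\varepsilon\to0$. By (i), $V(y)\le r+30\delta^{-1}\beta(w_\varepsilon)\varepsilon$. Hence $V(y)\le r$.

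(iii) The function $\widehat V$ is convex. It is bounded above on $\rho B_F$, by (i) applied to a fixed $v$, and $\widehat V(0)=V(0)$ is finite. Its restriction to $F$ is therefore continuous at $0$ and has a subgradient there, which we extend to $p\in Y^*$. Then $V(y)\ge\widehat V(y)\ge V(0)+\langle p,y\rangle$ on $F$, while $V=+\infty$ outside $F$. So $p\in\partial V(0)$. The last assertion follows from Lemma \ref{adj}(i).
\end{proof}

\begin{rem}
Taking a singleton for $C$ in Proposition \ref{cq} and Theorem \ref{thmV}(i) gives an exact Lyapunov theorem at relative interior points. Under \hyp0 we have $\ri(\co R)\subset R$, and also $\ri(\cco R)\subset R$ if $\varphi$ and $\Phi$ are integrably bounded.
\end{rem}

\begin{rem}
Our standing hypotheses differ from those of \cite{sa20} in three respects. First, continuity in the control variable is not assumed. Second, \cite[Section 3.2]{sa20} introduces $\Phi$ as norm Borel measurable. This is a special case of \hyp2, so our positive results apply to it. The counterexamples built on $\ell^1$ use weak$^*$ measurability, the usual requirement for Gelfand integrals. Third, \cite{sa20} asks only that $X$ be separable and metrizable, but its derivation of \eqref{mp} also invokes measurable selection. We assume that $X$ is Suslin to justify that step. The proof of Theorem \ref{thmV} does not use this assumption.
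\end{rem}

\subsection{The Case for Bochner Integrals}
In this subsection $Y=E$.

\begin{thm}
\label{thmB}
The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item $\mu$ is nonatomic.
\item For every primitive satisfying \hyp4, a control $u\in\U_0$ is a solution if and only if it has an adjoint variable in $E^*$.
\item The same holds for every primitive satisfying \hypS.
\end{enumerate}
\end{thm}

\begin{proof}
(i) $\Rightarrow$ (ii) follows from Theorem \ref{thmV}(iii) and Lemma \ref{adj}(ii), and (ii) $\Rightarrow$ (iii) follows from Proposition \ref{cq}(d).

(iii) $\Rightarrow$ (i): Let $S$ be an atom. The following example works in both settings. Choose $e\in Y$ and $z\in Z$ with $\mu(S)\langle z,e\rangle=1$. Let $U(t)=X=\{-1,0,1\}$ and
$$
\varphi(t,a)=-a^21_S(t),\quad\Phi(t,a)=a1_S(t)e,\quad C=\{y\mid|\langle z,y\rangle|\le1/2\}.
$$
Then \hypS\ holds. Every control is a.e.\ constant on $S$, so every control in $\U_0$ vanishes a.e.\ on $S$. Thus $u=0$ is a solution and $V(0)=0$. For $t\in S$ and any $p\in Y^*$, the values of $\langle p,\Phi(t,a)\rangle-\varphi(t,a)$ at $a=\pm1$ have mean $1$, while the value at $a=0$ is $0$. Hence $u$ has no adjoint variable. It has no Lagrange multiplier either, since averaging \eqref{dual} over $v\equiv\pm1$ with $c=0$ would give $-\mu(S)\ge V(0)$.
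\end{proof}

\begin{rem}
Let $\mu$ be nonatomic, $C$ closed, $\varphi$ and $\Phi$ integrably bounded, and $u$ a solution. Suppose only that $\cco(R-C)$ has nonempty relative interior. Then either Proposition \ref{cq}(b) applies, or some $p\ne0$ supports this set at $0$, in which case $p$ is an adjoint variable for $u$ with the cost replaced by zero. For \eqref{P}, this recovers the Fritz John rule given by the finite codimensionality conditions of \cite{fa99,ly95}.
\end{rem}

For integrably bounded equality constraints, the qualification in Proposition \ref{cq}(b) is the weakest possible.

\begin{thm}
\label{thmCQ}
Let $\mu$ be nonatomic, let $\Phi$ and $U$ satisfy \hyp2 and \hyp3, and let $\Phi$ be integrably bounded. Fix a control $u$, let $C=\{I(u)\}$, and let $R$ be the set of the integrals $I(v)$ of all controls. The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item $I(u)\in\ri\cco R$.
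\item For every integrably bounded $\varphi$ satisfying \hyp1 for which $u$ is a solution, $u$ has an adjoint variable.
\end{enumerate}
\end{thm}

\begin{proof}
(i) $\Rightarrow$ (ii) follows from Proposition \ref{cq}(b) and Theorem \ref{thmB}.

(ii) $\Rightarrow$ (i): Subtracting $\Phi_u(t)$ from $\Phi(t,a)$, we may assume that $\Phi_u=0$. Let $m\in L^1(\mu)$ bound $\Phi$. The set $K=\overline R$ is convex by Lemma \ref{mix}, contains $0$, and has closed span $F$. For $p\in Y^*$ put
$$
h_p(t)=\sup_{a\in U(t)}\langle p,\Phi(t,a)\rangle\ge0,\qquad\sigma(p)=\sup_{y\in K}\langle p,y\rangle=\int_Th_pd\mu,
$$
where the last equality is \eqref{swap} for the zero cost. Suppose that $0\notin\ri K$. We construct a cost that violates (ii). It is enough to define it on $\gph U$ for a.e.\ $t$.

\textit{Case 1: $\sigma(p)=0$ for some $p$ with $p|_F\ne0$.} Then $h_p=0$ a.e., and $\langle p,I(v)\rangle<0$ for some control $v$. Choose $\eta>0$ and a set $A$ of positive measure on which $\langle p,\Phi_v\rangle\le-\eta$ and $m\le1/\eta$. By nonatomicity there is an integrable, essentially unbounded $g\ge0$ that vanishes outside $A$. The cost $\varphi=g\langle p,\Phi\rangle$ is integrably bounded. Every $w\in\U_0$ satisfies $\langle p,\Phi_w\rangle=0$ a.e., so $u$ is a solution. An adjoint variable $q$ would satisfy
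$$
-\|q\|/\eta\le\langle q,\Phi_v\rangle\le\varphi_v\le-\eta g\quad\text{a.e.\ on $A$},
$$
which is impossible.

\textit{Case 2: there is no such $p$.} By separation, the cone generated by $K$ is dense in $F$. Hence every nonempty relatively open cone in $F$ meets $R$. Since $F\setminus K$ contains points arbitrarily close to $0$, separation also gives, for all $M,\eta>0$, a functional $p$ with $\|p|_F\|=M$ and $\sigma(p)\le\eta$.

We choose inductively $p_n\in Y^*$, sets $A_n\in\Sigma$, and controls $v_n$ equal to $u$ outside $A_n$ such that, with $q_n=p_1+\dots+p_n$ and $q_0=0$,
\begin{gather}
\sigma(p_n)\le2^{-n}\min\{1,\|I(v_1)\|,\dots,\|I(v_{n-1})\|\},\label{c1}\\
\langle q_n,I(v_n)\rangle<-(n+1)\|I(v_n)\|,\label{c2}\\
\sum_{k\le n}\|p_k\|\int_{A_n}m\,d\mu\le2^{-n}.\label{c3}
\end{gather}
The minimum in \eqref{c1} is positive by the earlier instances of \eqref{c2}. So we can take $p_n$ satisfying \eqref{c1} with $\|p_n|_F\|>\|q_{n-1}\|+n+1$. The relatively open cone $O=\{y\in F\mid\langle q_n,y\rangle<-(n+1)\|y\|\}$ is then nonempty, and hence contains some $I(v)$. For small $\theta>0$, Lemma \ref{split} gives a set $A_n$ with $\int_{A_n}md\mu=\theta\int md\mu$, so that \eqref{c3} holds, and with $\int_{A_n}\Phi_vd\mu\in R$ so close to $\theta I(v)$ that it lies in $O$. Setting $v_n=v$ on $A_n$ gives \eqref{c2}.

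Let $T_k=\bigcup_{n\ge k}A_n$ and define
$$
\varphi(t,a)=\sum_{k=1}^\infty\Big(\langle p_k,\Phi(t,a)\rangle^+-1_{T_k}(t)\langle p_k,\Phi(t,a)\rangle^-\Big).
$$
On $\gph U$ the series is dominated by $\sum_k(h_{p_k}+\|p_k\|m1_{T_k})$, whose integral is at most $2$ by \eqref{c1} and \eqref{c3}. Thus $\varphi$ is integrably bounded and can be integrated termwise. Its $k$th term is at least $\langle p_k,\Phi\rangle$, so $J(w)\ge0=J(u)$ for all $w\in\U_0$, and $u$ is a solution. Since $\Phi_{v_n}$ vanishes outside $A_n$, and $A_n\subset T_k$ for $k\le n$, \eqref{c1} and \eqref{c2} give
$$
J(v_n)\le\langle q_n,I(v_n)\rangle+\sum_{k>n}\sigma(p_k)<-n\|I(v_n)\|.
$$
An adjoint variable $q$ would be a Lagrange multiplier, so that $J(v_n)\ge-\|q\|\,\|I(v_n)\|$ for all $n$. This is a contradiction for $n\ge\|q\|$.
\end{proof}

\subsection{The Case for Gelfand Integrals}
In this subsection $Y=E^*$. Here \hypS\ is a severe restriction. For example, the positive cone of $L^\infty[0,1]$ has interior points for the norm but none for the weak$^*$ topology. Hypothesis \hyp4 admits such constraints, with multipliers in $E^{**}$. Since these multipliers need not be regular, \eqref{lm} and \eqref{mp} must now be distinguished. We also consider the compactness hypothesis of the existence theorem in \cite{sa20}.

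\begin{description}
\item[$\mathbf{(H_5)}$] $C$ is weakly$^*$ closed, $\varphi$ and $\Phi$ are integrably bounded, and $\Gamma(t)=\{(\varphi(t,a),\Phi(t,a))\mid a\in U(t)\}$ is weakly$^*$ compact for every $t$.
\end{description}

\begin{thm}
\label{thmG}
The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item $\mu$ is saturated, or $\mu$ is nonatomic and $E\not\supset\ell^1$.
\item For every primitive satisfying \hypS, a control $u\in\U_0$ is a solution if and only if it has an adjoint variable in $E$.
\item For every primitive satisfying \hyp4, a control $u\in\U_0$ is a solution if and only if it has a Lagrange multiplier in $E^{**}$.
\item For every primitive satisfying \hyp4 and \hyp5, every solution has an adjoint variable in $E^{**}$.
\end{enumerate}
When they hold, the adjoint variable in {\rm(iv)} can be chosen to be a Lagrange multiplier as well.
\end{thm}

The counterexamples use the following construction. Suppose that $\{x_n\}_{n\ge0}\subset E$ is equivalent to the unit vector basis of $\ell^1$, and define the bounded operator $Q:E^*\to\ell^\infty$ by $Qy=(\langle x_n,y\rangle)_{n\ge0}$. By the Hahn--Banach theorem, $B_{\ell^\infty}\subset Q(MB_{E^*})$ for some $M$. Let $\{g_n\}_{n\ge0}$ be a uniformly bounded sequence of measurable real functions. The selection theorem, applied in a weakly$^*$ compact ball, gives a bounded measurable $f:T\to E^*$ with $Qf(t)=(g_n(t))_{n\ge0}$ for all $t$. We set $f(t)=0$ wherever all $g_n(t)$ vanish, and call $f$ a \textit{lift} of $\{g_n\}$.

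\begin{proof}[Proof of Theorem \ref{thmG}]
Statement (i) is \hyp0, so (i) $\Rightarrow$ (iii) is Theorem \ref{thmV}(iii).

(i) $\Rightarrow$ (ii): Let $u$ be a solution. By Proposition \ref{cq}(d) and Theorem \ref{thmV}, some $p\in E^{**}$ satisfies \eqref{dual}. Thus $(r,y)\mapsto r-\langle p,y\rangle$ is bounded below on $G$, and $p$ is bounded below on $C$. One of these two sets has weak$^*$ interior, and a linear functional that is bounded below on a nonempty weakly$^*$ open set is weakly$^*$ continuous. Hence $p\in E$. Lemma \ref{adj} shows that $p$ is an adjoint variable, and it also gives the converse.

(i) $\Rightarrow$ (iv): Let $u$ be a solution and $p\in\partial V(0)$. If $E\not\supset\ell^1$, then $p$ is regular and Lemma \ref{adj} applies. So let $\mu$ be saturated.

We first check that $\Gamma$ has a measurable graph. Give $\R\times E^*$ the norm $|r|+\sum_n2^{-n}|\langle z_n,y\rangle|$, where $\{z_n\}$ is dense in $B_E$. It induces the weak$^*$ topology on bounded sets, so it is separable and has the same Borel sets as the weak$^*$ topology. The corresponding distance from $(r,y)$ to $\Gamma(t)$ is continuous in $(r,y)$, and it is measurable in $t$ by the projection theorem. Its zero set is $\gph\Gamma$.

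By Proposition \ref{lyp}(ii) for $\R\times E$ and the selection theorem, $G$ is weakly$^*$ compact and convex. Hence $W=G-(\{0\}\times C)$ is weakly$^*$ closed and convex. Put $\kappa=1+\|p\|$. By \eqref{dual}, $W$ is disjoint from the weakly$^*$ compact convex set $\{V(0)-\kappa2^{-n}\}\times2^{-n}B_{E^*}$. So there is $(\alpha,x)\in\R\times E$ with
$$
\alpha r-\langle x,y\rangle>\alpha(V(0)-\kappa2^{-n})+2^{-n}\|x\|\quad\text{for all $(r,y)\in W$}.
$$
At $(V(0),0)\in W$ this reads $\alpha\kappa>\|x\|$. Thus $\alpha>0$, and $p_n=x/\alpha\in\kappa B_E$ satisfies
\begin{equation}
\label{approx}
J(v)\ge V(0)+\langle p_n,I(v)-c\rangle-\kappa2^{-n}\quad\text{for all $v\in\A$ and $c\in C$}.
\end{equation}
Taking $c=I(u)$ and using \eqref{swap}, we see that the nonnegative function $\gamma_n=H(\cdot,p_n)-\langle p_n,\Phi_u\rangle+\varphi_u$ has integral at most $\kappa2^{-n}$. Hence $\gamma_n(t)\to0$ outside a null set. For every such $t$ and all $a\in U(t)$,
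$$
\langle p_n,\Phi(t,a)-\Phi_u(t)\rangle\le\varphi(t,a)-\varphi_u(t)+\gamma_n(t).
$$
Let $q\in E^{**}$ be a weak$^*$ cluster point of $\{p_n\}$. The last inequality gives \eqref{mp} for $q$, and \eqref{approx} gives $q\in\partial V(0)$. So $q$ is both a Lagrange multiplier and an adjoint variable.

For the converse implications, suppose that (i) fails. If $\mu$ has an atom, the example in the proof of Theorem \ref{thmB} satisfies \hypS, \hyp4, and \hyp5, and it refutes (ii), (iii), and (iv). We may therefore assume that $\mu$ is nonatomic, that $E\supset\ell^1$, and that $L^1(\mu|_S)$ is separable for some $S$ with $\mu(S)=2s>0$.

\textit{Failure of {\rm(iii)} and {\rm(iv)}.} Let $\{g_n\}_{n\ge0}$ be $L^1$-dense in the set of measurable functions $g$ with $|g|=1_S$, and let $f$ be a lift. For every bounded measurable real function $v$,
$$
\Big\|Q\int_Tvfd\mu\Big\|_\infty=\sup_n\Big|\int_Tvg_nd\mu\Big|=\int_S|v|d\mu.
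$$
Let $U(t)=X=\{-1,0,1\}$ and
$$
\varphi(t,a)=-a^21_S(t),\quad\Phi(t,a)=af(t),\quad C=\{y\mid\|Qy\|_\infty\le s\}.
$$
Then \hyp5 holds, and so does \hyp4 because $0\in R\cap\inter C$. The constraint reads $\int_S|v|d\mu\le s$, and $J(v)=-\int_S|v|d\mu$. Hence $V(0)=-s$, and $u=1_D$ is a solution for any $D\subset S$ with $\mu(D)=s$. As in the proof of Theorem \ref{thmB}, \eqref{mp} fails on $S\setminus D$ for every $p\in E^{**}$. Averaging \eqref{dual} over $v\equiv\pm1$ with $c=0$ would give $-2s\ge-s$. So $u$ has neither an adjoint variable nor a Lagrange multiplier.

\textit{Failure of {\rm(ii)}.} Let $\{D_n\}_{n\ge1}$ be dense, for the distance $\mu(D\triangle D')$, among the measurable subsets of $S$ of measure $s$. For $t\notin S$ let $\Gamma(t)=\{(0,0)\}$. For $t\in S$ let $\Gamma(t)$ consist of the pairs $(r,y)\in\R\times E^*$ of the following three types:
\begin{enumerate}
\item[(0)] $r=0$ and $y=0$;
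\item[(1)] $r=1$, $\langle x_0,y\rangle=0$, and $\langle x_n,y\rangle=1_{D_n}(t)$ for all $n\ge1$;
\item[(2)] $r\ge2$ and $|\langle x_n,y\rangle|\le|\langle x_0,y\rangle|1_{D_n}(t)$ for all $n\ge1$.
\end{enumerate}
Let $X$ be the topological sum of the spaces $[0,\infty)\times(kB_{E^*},w^*)$, $k\in\N$, which is a Polish space. Let $\varphi$ and $\Phi$ be the coordinates $r$ and $y$, and let $U(t)$ be the set of points whose coordinates lie in $\Gamma(t)$. Then \hyp1--\hyp3 hold, and the pairs $(\varphi_v,\Phi_v)$ are exactly the measurable selectors of $\Gamma$. A lift of $(0,1_{D_1},1_{D_2},\dots)$ gives a control $u\in\A$ of type (1) throughout $S$, with $J(u)=2s$. Put $C=\{I(u)\}$.

We claim that $u$ is a solution. Let $v\in\U_0$, and let $S_i$ be the part of $S$ where $v$ has type $(i)$. If $\mu(S_2)\ge s$ or $\mu(S_0)=0$, then $J(v)\ge2s$. Otherwise, by nonatomicity, there is $D\subset S_0\cup S_1$ with $\mu(D)=s$ and $\mu(D\cap S_0)>0$. For every $n\ge1$,
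$$
s=\langle x_n,I(u)\rangle=\langle x_n,I(v)\rangle\le\mu(S_1\cap D_n)+\int_{S_2\cap D_n}|\langle x_0,\Phi_v\rangle|d\mu.
$$
The function $\langle x_0,\Phi_v\rangle$ is integrable. Letting $D_n$ approach $D$, we obtain $s\le\mu(S_1\cap D)<s$. This contradiction proves the claim.

Next we show that
\begin{equation}
\label{half}
[4s,\infty)\times E^*\subset G,
\end{equation}
which implies \hypS. Given $r\ge4s$ and $y\in E^*$, write $\xi=Qy$ and let $f$ be a lift of
$$
g_0=\frac{\xi_0}{2s}1_S+\frac{2\|\xi\|_\infty}{s}\big(1_{D_1}-1_{S\setminus D_1}\big),\qquad g_n=\frac{\xi_n}{s}1_{D_n}\quad(n\ge1).
$$
Then $|g_n|\le|g_0|1_{D_n}$ for $n\ge1$, and $\int g_nd\mu=\xi_n$ for $n\ge0$. Hence $y'=y-\int fd\mu$ lies in the kernel of $Q$. The pair $(\frac{r}{2s}1_S,\,f+\frac{1}{2s}1_Sy')$ is thus a selector of $\Gamma$, of type (2) on $S$, with integral $(r,y)$. This proves \eqref{half}.

An adjoint variable $p\in E$ for $u$ would satisfy \eqref{dual}, by Lemma \ref{adj}. By \eqref{half} it would be bounded above on $E^*$, so $p=0$. Applying \eqref{dual} to a control of type (0) would then give $0\ge V(0)=2s$, which is false.
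\end{proof}

If $E\supset\ell^1$, then \hyp5 cannot be omitted from Theorem \ref{thmG}(iv), even for saturated measures. The obstruction is that elements of $E^{**}$ need not commute with Gelfand integrals, as in Haydon's characterization of spaces containing $\ell^1$ \cite{ha76}.

\begin{thm}
\label{thmP}
The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item $\mu$ is nonatomic and $E\not\supset\ell^1$.
\item For every primitive satisfying \hyp4, a control $u\in\U_0$ is a solution if and only if it has an adjoint variable in $E^{**}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) $\Rightarrow$ (ii): Every $p\in E^{**}$ is regular, so Theorem \ref{thmV}(iii) and Lemma \ref{adj}(ii) apply.

(ii) $\Rightarrow$ (i): By Theorem \ref{thmG}, $\mu$ is nonatomic. Hence there is a measurable $\omega:T\to[0,1]$ with uniform distribution. Suppose that $E\supset\ell^1$. Let $\{h_n\}_{n\ge0}$ be dense in the unit ball of $C[0,1]$. The map $\iota\nu=(\int h_nd\nu)_{n\ge0}$ embeds the finite signed Borel measures on $[0,1]$ isometrically in $\ell^\infty$. By the Hahn--Banach theorem there is $\zeta\in(\ell^\infty)^*$ with
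$$
\zeta(\iota\nu)=\nu([0,1])-\sum_{r\in[0,1]}\nu(\{r\})\quad\text{for all $\nu$}.
$$
Put $q=\zeta\circ Q\in E^{**}$, and let $f$ be a lift of $\{h_n\circ\omega\}$. Then $Qf(t)$ is the image under $\iota$ of the Dirac measure at $\omega(t)$, while $Q\int_Afd\mu$ is the image of the nonatomic measure $\mu(A\cap\omega^{-1}(\cdot))$. Therefore
$$
\langle q,f(t)\rangle=0\quad(t\in T),\qquad\Big\langle q,\int_Afd\mu\Big\rangle=\mu(A)\quad(A\in\Sigma).
$$
Let $U(t)=X=\{0,1\}$, $\varphi(t,a)=a$, $\Phi(t,a)=af(t)$, and $C=\{y\mid\langle q,y\rangle\ge1/2\}$. The control $v\equiv1$ has $I(v)\in\inter C$, so \hyp4 holds. Every $u=1_A$ with $\mu(A)=1/2$ is a solution. The cone $N_C(I(u))$ consists of multiples of $q$, and for these \eqref{mp} forces $u=0$ a.e. So $u$ has no adjoint variable, contrary to (ii).
\end{proof}

\end{document}
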